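# Bias Reduction through Bootstrapped Optimal Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charlier, Paindaveine and Saracco estimate a conditional quantile function by sample quantiles on the cells of an optimal $N$-point quantization of the covariate. They smooth the resulting step function by averaging over grids fitted to bootstrap samples. Since all these grids aim at the same optimal grid, it is not clear why averaging should achieve anything. We determine when it does, for the optimal grids of resamples of size $m$ drawn from $n$ observations. For a scalar covariate with a smooth positive density, averaging is asymptotically without effect if and only if $m/N^4\to\infty$. It removes the leading bias term if and only if $m/N^4\to0$ and $m/n\to0$. The ordinary bootstrap therefore starts to act when $N$ reaches $n^{1/4}$, but it never improves the rate of convergence. In every dimension $d\le3$, we show that the leading bias disappears when $m=o(\min(n,N^{4/d}))$, which yields a rate polynomially faster than $n^{-2/(d+2)}$. The proof requires no knowledge of the shape of optimal cells.

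## 1 Introduction

Let $q(x)$ be the conditional $\alpha$-quantile of a scalar response $Y$ given that a $d$-dimensional covariate $X$ equals $x$. Charlier et al. (2015a) estimate $q$ by projecting the covariates on an optimal grid of $N$ points and taking a sample quantile of the responses in each cell. This gives a step function, with a bias of the order of the cell size $N^{-1/d}$. To remove the steps, they refit the grid on bootstrap samples and average the resulting estimators. Only the grid is resampled. The averaged estimator is the one studied by simulation in Charlier et al. (2015b).

There is a tension between this procedure and the theory that accompanies it. The consistency theorem of Charlier et al. (2015a) keeps $N$ fixed and assumes that the fitted grid converges to an optimal grid. If the bootstrap grids do the same, their cells eventually coincide and the steps survive. The bootstrap can help only insofar as the optimal grid *fails* to be estimated. We ask for which $N$ this happens, and how much of the bias is then removed.

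Several lines of work are close to this question. For fixed $N$, empirical optimal grids are asymptotically normal under a nondegeneracy condition (Pollard, 1982), and their stability under resampling is governed by uniqueness of the optimum (see von Luxburg, 2010). The nonasymptotic bounds of Levrard (2015) rest on a margin condition, which fails for large $N$ when the density is bounded below. For $d=1$ and growing $N$, Wong (1984) found the asymptotic lengths of the empirical cells. Our question concerns their positions, up to a fraction of one cell, and these are not determined by the asymptotic lengths.

On the regression side, Bühlmann and Yu (2002) explain how bagging (Breiman, 1996) smooths a hard threshold. Hall and Samworth (2005) show that the condition $m/n\to0$ matters for bagged nearest neighbours. Bettinger et al. (2026) give rates for single Voronoi partitions generated by random prototypes or nets. Averaging random partitions is known to cancel the leading bias for purely random forests (Arlot and Genuer, 2014; Mourtada et al., 2020). There, the partitions are randomized by design and their law is explicit. An optimal grid solves a global nonconvex problem, and its only randomness is sampling error.

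We show that this sampling error acts like a weak random field on a crystal. The scaling argument is that of Imry and Ma (1975). The proof of Theorem 3.2 adapts the method of Aizenman and Wehr (1990), made quantitative by Dario et al. (2021), in which a system is deformed in two opposite directions. To our knowledge, these ideas have not been applied to resampled quantizers.

Section 2 defines the resampled grids and the fraction of the bias that survives averaging. Section 3 states the results on this fraction, and Section 4 draws their consequences for conditional quantile estimation. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Bootstrapped optimal quantization

### 2.1 Optimal grids

Let $P$ be the law of $X$, with support $S$, and let $\|\cdot\|$ be the norm of $L_2(P)$. We write $Q\psi=\int\psi\,dQ$. For a grid $\gamma$ of at most $N$ points, $\pi_\gamma(x)$ is the point of $\gamma$ nearest to $x$, with ties broken lexicographically, and
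$$\ell_\gamma(x)=|x-\pi_\gamma(x)|^2 .$$
The cell of $a\in\gamma$ is $V_a=\{x\in S:\pi_\gamma(x)=a\}$. A grid is *optimal for $Q$* if it minimizes $Q\ell_\gamma$. If the support of $Q$ is compact and has at least $N$ points, optimal grids exist, have exactly $N$ points, and each point is the $Q$-mean of its cell (Graf and Luschgy, 2000, Section 4). When there are several, we select one as a measurable function of $Q$.

Let $\tilde\gamma$ be optimal for $P$, with projection $\tilde\pi$. Put
$$e_N^2=P\ell_{\tilde\gamma},\qquad h=N^{-1/d}.$$
For the laws considered below, $e_N\asymp h$ by Zador's theorem.

### 2.2 Resampled grids

Let $P_n$ be the empirical measure of independent copies $X_1,\dots,X_n$ of $X$. Draw $m$ of them with replacement, and let $P^*$ be the empirical measure of the resample. The ordinary bootstrap is the case $m=n$. Let $\gamma^*$ be optimal for $P^*$, with projection $\pi^*$, and let $\mathrm E^*$ denote expectation given the data.

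With one grid, a function is in effect evaluated at $\pi^*(x)$ instead of $x$. After averaging, the error in the argument is
$$b(x)=\mathrm E^*[\pi^*(x)]-x .$$
Theorem 4.1 will show that $\langle\nabla q,b\rangle$ is the leading bias of the averaged estimator. We therefore study
$$\kappa=\mathrm E\|b\|^2/e_N^2,$$
the fraction of the squared quantization error that survives averaging.

This fraction also measures stability. Let $\gamma^{**}$ and $\pi^{**}$ come from a second, conditionally independent resample. Under the assumptions below, Lemma A.1 gives
$$\mathrm E\|\pi^*-\pi^{**}\|^2=2\,\mathrm E P\ell_{\gamma^*}-2\,\mathrm E\|b\|^2=2e_N^2\,(1-\kappa+o(1)).\tag{2.1}$$

## 3 Bias reduction through resampling

Limits are taken as $n\to\infty$, possibly along a subsequence, with $N$ and $m$ depending on $n$.

**Assumption (A).** The set $S$ is compact and convex with nonempty interior, and $S=[0,1]$ if $d=1$. The density $f$ of $P$ is the restriction to $S$ of a positive $C^3$ function.

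**Assumption (B).** $N\to\infty$, $m\le n$ and $m/(N\log N)\to\infty$.

The last condition ensures that every cell receives many points. It implies that
$$\omega:=(N\log m/m)^{1/(d+3)}\to0 .$$

For a scalar covariate, both extreme behaviours of $\kappa$ can be characterized.

**Theorem 3.1.** *Let $d=1$ and let Assumptions (A)–(B) hold.*

*(i) $\kappa\to1$ if and only if $m/N^4\to\infty$. In that case $\mathrm E\|\pi^*-\tilde\pi\|^2=o(e_N^2)$.*

*(ii) $\kappa\to0$ if and only if $m/N^4\to0$ and $m/n\to0$.*

Thus the ordinary bootstrap does nothing when $N=o(n^{1/4})$. When $N$ is at least of order $n^{1/4}$, it removes a fraction of the bias that stays away from both zero and one. The sufficiency in Part (ii) is a special case of the next result.

**Theorem 3.2.** *Let $d\le3$, let Assumptions (A)–(B) hold, and assume that $m/N^{4/d}\to0$. Then, for some $c>0$ depending only on $d$,*
$$\kappa\le1-e^{-m/n}+O\big(\omega^c+(m/N^{4/d})^c\big).$$

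When $N/n^{d/4}\to\infty$, the ordinary bootstrap therefore removes asymptotically at least a fraction $1/e$ of the squared quantization error. Resamples of size $o(\min(n,N^{4/d}))$ remove all of it.

A heuristic calculation explains the exponents. Displacing the grid by about one cell, in a region of diameter $\eta$, strains the cells by $h/\eta$. This should increase $P\ell_\gamma$ by about $\eta^dh^2(h/\eta)^2$. It changes the sampling error $(P^*-P)\ell_\gamma$ by about $h^2(\eta^d/m)^{1/2}$. The two balance when
$$\eta^{4-d}=mh^4 .$$
For $d<4$, the grid should forget its optimal position once this length is small. Its position is then set by the sampling error $P^*-P=(P^*-P_n)+(P_n-P)$. The second summand is common to all resamples, and it is negligible only if $m=o(n)$.

## 4 Bootstrapped conditional quantile estimators

### 4.1 The estimator and its expansion

Fix $\alpha\in(0,1)$ and let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $\hat q^*(x)$ be the sample $\alpha$-quantile of those $Y_i$, in the original sample, for which $\pi^*(X_i)=\pi^*(x)$. It is set to zero if there are none. The averaged estimator and its risk are
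$$\bar q(x)=\mathrm E^*[\hat q^*(x)],\qquad \mathrm{MISE}=\mathrm E\|\bar q-q\|^2 .$$
We also write $\tilde q^N(x)$ for the $\alpha$-quantile of $Y$ given $\tilde\pi(X)=\tilde\pi(x)$. This is the population step function of Charlier et al. (2015a). We use a smooth version of their location-scale model.

**Assumption (C).** $Y=\mu(X)+\sigma(X)\varepsilon$, where $\mu$ and $\sigma>0$ are $C^2$ on $S$. The error $\varepsilon$ is independent of $X$, has finite variance, and has a positive Lipschitz density $f^\varepsilon$ with finite Fisher information for location.

**Theorem 4.1.** *Under Assumptions (A)–(C),*
$$\mathrm E\big\|\bar q-q-\langle\nabla q,b\rangle\big\|^2=O\big(\omega^2h^2+h^4+N/n\big).$$

### 4.2 The role of the resample size

**Corollary 4.2.** *Let Assumptions (A)–(C) hold.*

*(i) If $d=1$ and $m/N^4\to\infty$, then $\mathrm E\|\bar q-\tilde q^N\|^2=o(N^{-2})$.*

*(ii) If $d=1$, $m=n$ and $q'$ does not vanish, then $\mathrm{MISE}\asymp N^{-2}+N/n$.*

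*(iii) If $d\le3$, there is $c>0$ such that $N=\lceil n^{d/(d+2)-c}\rceil$ and $m=\lceil N^{7/6}\rceil$ give*
$$\mathrm{MISE}=O\big(n^{-2/(d+2)-c}\big).$$

In case (i), the averaged estimator reproduces the population step function. In case (ii), no choice of $N$ allowed by Assumption (B) improves on the rate $n^{-2/3}$ of a single partition. Part (iii) shows that the rate does improve if the grids are fitted to fewer points.

In practice, $\mathrm E^*$ is replaced by an average over $B$ resamples. This adds to the risk the term $B^{-1}\mathrm E\|\hat q^*-\bar q\|^2$, which is $O((h^2+N/n)/B)$ by (B.2) below. Hence Part (ii) holds for every $B$, and Part (iii) holds for $B\ge n^{c(1+2/d)}$.

## 5 Final comments

Our results concern exact minimizers of the resampled quantization error. For $d=1$, these can be computed by dynamic programming. Charlier et al. (2015a) approximate them by a stochastic gradient algorithm with a random start. Incomplete convergence of that algorithm is a second source of variation between grids, which we have not studied. Theorem 3.1 shows that, for $d=1$ and $m=n$, any gain in rate would have to come from that source.

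We do not prove a converse to Theorem 3.2 for $d=2,3$, and we have no result on $\kappa$ for $d\ge4$. The exponent $c$ in Corollary 4.2(iii) is small and has not been optimized. Whether small resamples give the interior rate $n^{-4/(d+4)}$ of Mondrian forests remains open.

## A Proofs of Section 3

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $M=(M_i)$ for the multiplicities of the $X_i$ in the resample. They are independent of the data, and $\mathrm E\sum_iM_i^k\le C_km$ for each $k\ge1$.

### A.1 Regular measures

Partition $\mathbb R^d$ into cubes of side $\omega h$. Call a probability measure $Q$ on $S$ *regular* if its mass differs from that of $P$ by at most $\omega(\omega h)^d$ on every cube. Let $V\subset S$ be convex, with diameter $O(h)$. It contains $O(\omega^{-d})$ cubes, and its boundary meets $O(\omega^{1-d})$ cubes. Hence, for regular $Q$ and $\psi$ Lipschitz on $V$,
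$$|(Q-P)(\psi\mathbb I_V)|\le C\omega h^d\big(\sup\nolimits_V|\psi|+h[\psi]_{\rm Lip}\big).\tag{A.1}$$

The exchange argument in the next lemma is classical in quantization; compare Graf et al. (2012).

**Lemma A.1.** *There is $K$ such that every grid $\gamma$ that is optimal for a regular measure $Q$ has the following properties.*

*(i) It has $N$ points, in $S$, at mutual distances at least $h/K$. Every point of $S$ is within $Kh$ of $\gamma$. If $d=1$, then $\gamma\subset[h/K,1-h/K]$.*

*(ii) For every regular $Q'$ and $a\in\gamma$, one has $Q'(V_a)\asymp h^d$, and the $Q'$-mean of $V_a$ is within $C\omega h$ of $a$. Moreover, $|Q'\ell_\gamma-e_N^2|\le C\omega h^2$.*

*Proof.* The measure $Q$ charges more than $N$ cubes. So $\gamma$ consists of $N$ cell means, which lie in $S$. Let $r_a$ be the distance from $a$ to the rest of $\gamma$. Since $a$ is the mean of its cell, deleting it increases $Q\ell_\gamma$ by at most $Q(V_a)r_a^2$. Now insert instead a point $x\in S$ at distance $t$ from $\gamma$. This decreases $\ell_\gamma$ by at least $t^2/2$ on the ball $\mathcal B(x,t/4)$. By optimality,
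$$\tfrac12t^2\,Q(\mathcal B(x,t/4))\le Q(V_a)r_a^2\qquad\text{for all }a\text{ and }x.\tag{A.2}$$

The balls $\mathcal B(a,r_a/2)$ are disjoint, so $\sum_ar_a^d\le C$. Hence some $a$ has both $r_a\le Ch$ and $Q(V_a)\le3/N$. Since $Q(\mathcal B(x,h))\ge ch^d$ by (A.1), inequality (A.2) gives $t\le Ch$ for every $x$. It follows that $Q(V_a)\le Ch^d$ for every $a$. By a volume comparison, some $x$ has $t\ge ch$, and (A.2) then gives $r_a\ge ch$ for every $a$.

Each cell thus has diameter $O(h)$ and volume at least $ch^d$. The claims on masses and means follow from (A.1). For $d=1$, they show that the extreme points of $\gamma$ are at distance at least $ch$ from $0$ and $1$. Summing (A.1) over cells gives $|(Q'-P)\ell_\gamma|\le C\omega h^2$. The same holds for $\tilde\gamma$, since $P$ is regular. Finally, $e_N^2\le P\ell_\gamma\le Q\ell_{\tilde\gamma}+C\omega h^2\le e_N^2+C\omega h^2$. ∎

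A grid satisfying (i), possibly with a larger fixed $K$, is called *admissible*.

We say that an event is *overwhelming* if its complement has probability $O(m^{-a})$ for every $a$. Apply Bernstein's inequality to $P_n-P$, and then conditionally to $P^*-P_n$, on each of the $O(m)$ cubes meeting $S$. This shows that $P_n$ and $P^*$ are regular outside an event of probability at most
$$Cm\exp(-cm\omega^{d+2}/N)=Cm^{1-c/\omega}.$$
Their regularity is therefore overwhelming.

We also need an augmented resample. Add to the resample one copy of a new independent observation $X_0$. Let $P^+$ be the resulting empirical measure and $\gamma^+$ its optimal grid. Since $1/m=o(\omega^{d+1}h^d)$, the regularity of $P^+$ is overwhelming too.

Whenever admissibility is needed, we replace the grid by a fixed admissible one on the exceptional event. All variables concerned are bounded by powers of $m$, so this changes expectations by $O(m^{-a})$. We omit such terms.

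### A.2 Grids on the line

In this subsection $d=1$. Let $\Lambda(x)=A^{-1}\int_0^xf^{1/3}$, where $A=\int_0^1f^{1/3}$. An admissible grid $a_1<\dots<a_N$ cuts $[0,1]$ into *gaps* $I_0,\dots,I_N$. Put $L_i=N|\Lambda(I_i)|$ for $0<i<N$, and $L_i=2N|\Lambda(I_i)|$ for $i=0,N$. Then $L_i\asymp1$.

Let $\phi$ be the continuous function that is affine in $\Lambda$ on each gap, with
$$\phi(0)=0,\qquad\phi(a_i)=i-\tfrac12,\qquad\phi(1)=N .$$
The *displacement* of the grid is $w=\phi-N\Lambda$. It vanishes at $0$ and $1$, and
$$|w'|=N\Lambda'\,|L_i^{-1}-1|\asymp N|L_i-1|\quad\text{on }I_i.\tag{A.3}$$
Let $\gamma^0=(a_i^0)$ be the grid with $w=0$.

**Lemma A.2.** *For every admissible grid,*
$$ch^4\int_0^1w'^2-Ch^5\le P\ell_\gamma-P\ell_{\gamma^0}\le Ch^4\int_0^1w'^2+Ch^5 .$$

*Proof.* For an inner gap with midpoint $x$ and length $t$, Taylor's formula gives
$$P(\ell_\gamma\mathbb I_{I_i})=\tfrac1{12}f(x)t^3+c_1f''(x)t^5+O(t^6),\qquad|\Lambda(I_i)|=\Lambda'(x)t+\tfrac1{24}\Lambda'''(x)t^3+O(t^4),$$
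with a numerical constant $c_1$. Hence, for a fixed Lipschitz function $\lambda$,
$$12A^{-3}N^3P(\ell_\gamma\mathbb I_{I_i})=L_i^3+h^2\lambda(a_i)L_i^5+O(h^3).$$
For $i=0,N$, the right-hand side is instead $\frac12L_i^3+h\lambda_iL_i^4+O(h^2)$, where the two constants $\lambda_i$ depend only on $f$.

Let $\sum'$ give weight $\frac12$ to the end gaps, and put $\mathcal E=\sum_i(L_i-1)^2$. Since $\sum'L_i=\sum'1=N$,
$${\sum}'L_i^3-N={\sum}'(L_i-1)^2(L_i+2)\in[\mathcal E,C\mathcal E].$$
Also $\max_i|a_i-a_i^0|\le Ch\sum_i|L_i-1|\le C\sqrt{h\mathcal E}$. So the sum of the remaining terms differs from its value at $\gamma^0$ by at most $Ch\sqrt{\mathcal E}+Ch^2\le\mathcal E/2+Ch^2$. By (A.3), $\mathcal E\asymp h\int w'^2$. ∎

Next we express $\pi_\gamma$ and $\ell_\gamma$ through $w$. Put $s(y)=y-\lfloor y\rfloor-\frac12$ and $z_k(y)=\exp(2\pi\mathrm iky)$. Since $\pi_\gamma(x)$ is an endpoint of the gap containing $x$,
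$$N\Lambda'(x)(x-\pi_\gamma(x))=\phi(x)-\phi(\pi_\gamma(x))+O\big(h|w'(x)|+h\big).\tag{A.4}$$
The difference $\phi(x)-\phi(\pi_\gamma(x))$ equals $s(\phi(x))$, unless $x$ lies between the midpoint of an inner gap and the point of that gap where $\phi$ is an integer. This exceptional set $\mathcal N$ has length $O(h^2)$ in each gap. On it, both quantities have modulus $\frac12+O(h)$.

Expand $s^2=\sum_{k\in\mathbb Z}c_kz_k$, where $c_0=1/12$ and $c_k=1/(2\pi^2k^2)$ for $k\ne0$. With $\beta=(\Lambda')^{-2}$, write
$$\ell_\gamma=h^2\beta\,s(\phi)^2+\rho=h^2\beta\sum_kc_k\,z_k(w)\,z_k(N\Lambda)+\rho.\tag{A.5}$$
The remainder $\rho$ is Lipschitz. Using (A.4), $\ell_\gamma'(x)=2(x-\pi_\gamma(x))$ and $\phi'=N\Lambda'/L_i$, we obtain almost everywhere
$$|\rho|\le Ch^3(|w'|+1),\qquad|\rho'|\le Ch^2(|w'|+1)+Ch\,\mathbb I_{\mathcal N}.\tag{A.6}$$

A *noise* is a signed measure $\nu=\sum_iu_i(\delta_{\xi_i}-P)$, where the $\xi_i$ are i.i.d. with law $P$, the weights are independent of them, and $\mathrm E\sum_iu_i^2\le C/m$. Examples are $P^*-P$, $P^+-P$ and $P_n-P$. For a random function $G$ and an interval $J$, put
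$$[\![G]\!]_J^2=\mathrm E\int_J|G(x)|^2dx .$$
We omit the index when $J=[0,1]$. In the next lemma, $G$ and $\gamma$ may depend on $\nu$ in any way.

**Lemma A.3.** *Let $\nu$ be a noise and $J\subset[0,1]$ a deterministic interval.*

*(i) If $\zeta$ is deterministic and bounded, $G$ is absolutely continuous and $0<R\le|J|$, then*
$$\mathrm E|\nu(G\zeta\mathbb I_J)|\le C\sup|\zeta|\,\sqrt{|J|/m}\,\big(R^{-1/2}[\![G]\!]_J+R^{1/2}[\![G']\!]_J\big).$$

*(ii) Let $\gamma$ be a random admissible grid, let $h\le R\le|J|$, and put*
$$\Theta=h^2\sqrt{|J|/m}\,\big(R^{-1/2}|J|^{1/2}+R^{1/2}[\![w']\!]_J\big).$$
*Then $\mathrm E|\nu(\ell_\gamma\mathbb I_J)|\le C\Theta$. More precisely, the $k$th term of (A.5) contributes at most $C(1+|k|)^{-3/2}\Theta$, and $\rho$ contributes at most $C(h/R)^{1/4}\Theta$.*

*Proof.* (i) Cut $J$ into intervals $H$ with lengths between $R$ and $2R$. Put $U_H=\sup_x|\nu(\zeta\mathbb I_{H\cap[0,x]})|$. Symmetrize, and apply Doob's inequality given the weights and the $\xi_i$. This gives $\mathrm EU_H^2\le C\sup|\zeta|^2|H|/m$. Integration by parts yields
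$$|\nu(G\zeta\mathbb I_H)|\le U_H\Big(\sup_H|G|+\int_H|G'|\Big)\le CU_H\Big\{R^{-1/2}\Big(\int_H|G|^2\Big)^{1/2}+R^{1/2}\Big(\int_H|G'|^2\Big)^{1/2}\Big\}.$$
Sum over $H$ and use the Cauchy–Schwarz inequality.

(ii) For the $k$th term, apply (i) with $G=z_k(w)$, $\zeta=\beta z_k(N\Lambda)$ and the length $R/(1+|k|)$. For the remainder, (A.6) and $|\mathcal N\cap J|\le Ch|J|$ give
$$[\![\rho]\!]_J\le Ch^3\big([\![w']\!]_J+|J|^{1/2}\big),\qquad[\![\rho']\!]_J\le Ch^2[\![w']\!]_J+Ch^{3/2}|J|^{1/2}.$$
Apply (i) with $G=\rho$, $\zeta=1$ and the length $h(h/R)^{1/2}$. ∎

Let $w_*$, $w_{**}$ and $w_+$ be the displacements of $\gamma^*$, $\gamma^{**}$ and $\gamma^+$. Put
$$\eta=\min\{1,(mh^4)^{1/3}\},\qquad\Gamma=h^2(m\eta)^{-1/2}.$$
Then $h/\eta\to0$. If $mh^4=O(1)$, then $\Gamma\asymp h^4\eta^{-2}$.

**Lemma A.4.** *(i) One has $[\![w_*']\!]+[\![w_+']\!]\le C/\eta$. If $mh^4\to\infty$, then $[\![w_*']\!]\to0$.*

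*(ii) For every noise $\nu$, $\mathrm E|\nu\ell_{\gamma^*}|\le C\Gamma$.*

*(iii) Let $(\ell,G_k)$ stand for either*
$$\big(\ell_{\gamma^*}-\ell_{\gamma^{**}},\ z_k(w_*)-z_k(w_{**})\big)\qquad\text{or}\qquad\big(\mathrm E^*\ell_{\gamma^*}-h^2\beta/12,\ \mathrm E^*z_k(w_*)\big).$$
*If $[\![G_k]\!]\to0$ for every $k\ne0$, then $\mathrm E|\nu\ell|=o(\Gamma)$ for every noise $\nu$.*

*Proof.* (i) Let $\nu=P^*-P$ and $W=[\![w_*']\!]$. By optimality, $P\ell_{\gamma^*}-P\ell_{\gamma^0}\le|\nu\ell_{\gamma^*}|+|\nu\ell_{\gamma^0}|$. Lemmas A.2 and A.3, with $R=\eta$, give
$$W^2\le C(mh^4)^{-1/2}\big(\eta^{-1/2}+\eta^{1/2}W\big)+Ch .$$
Both claims on $W$ follow, because $(mh^4)^{-1/2}\le\eta^{-3/2}$. The proof for $w_+$ is the same.

(ii) This is Lemma A.3(ii) with $R=\eta$.

(iii) By (A.5), $\ell$ equals $h^2\beta\sum_{k\ne0}c_kG_kz_k(N\Lambda)$ plus a remainder. The norm bounds used in Lemma A.3(ii) persist under differences and conditional expectations. So the remainder contributes $O((h/\eta)^{1/4}\Gamma)$, and the $k$th term contributes $O(|k|^{-3/2}\Gamma)$. It remains to show that each fixed term contributes $o(\Gamma)$. Lemma A.3(i), with $R=t\eta$ and $t\in(0,1)$, bounds its contribution by $C_k\Gamma(t^{-1/2}[\![G_k]\!]+t^{1/2})$. Let $n\to\infty$ and then $t\to0$. ∎

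The next lemma says that $\gamma^*$ overfits both the resample and the original sample. It gives the necessity parts of Theorem 3.1.

**Lemma A.5.** *If $mh^4=O(1)$, then*
$$\mathrm E(P_n-P^*)\ell_{\gamma^*}\ge c\,\Gamma\qquad\text{and}\qquad\mathrm E(P-P_n)\ell_{\gamma^*}\ge c\,\frac mn\,\Gamma .$$

*Proof.* We first show that
$$\mathrm E(P-P^*)\ell_{\gamma^*}\ge c\,\Gamma.\tag{A.7}$$
Let $p=\lfloor\eta N/2\rfloor$. Form $\lfloor(N-1)/p\rfloor\asymp1/\eta$ disjoint blocks of $p$ consecutive inner gaps of $\gamma^0$. Fix a small $t>0$. To *perturb* a block, move its $j$th point, $0\le j\le p$, so that its value of $N\Lambda$ increases by $t\min(j,p-j)/p$.

The resulting change $\psi$ of $\ell_{\gamma^0}$ is supported on the block, and $|\psi|\le Cth^2$. Around each grid point in the middle half of the block, $\psi$ is affine on an interval of length $ch$, with a slope of modulus at least $cth$. Hence $\mathrm{Var}\,\psi(X)\asymp t^2h^4\eta$. The centred variable $Z=(P^*-P)\psi$ therefore satisfies
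$$\mathrm EZ^2\ge ct^2h^4\eta/m,\qquad\mathrm EZ^4\le Ct^4h^8(\eta/m)^2 .$$
For the second bound, condition on $M$ and use $(\sum_iM_i^2)^2\le m\sum_iM_i^3$ and $m\eta\ge1$. By Hölder's inequality, $\mathrm E\max(-Z,0)=\frac12\mathrm E|Z|\ge cth^2\sqrt{\eta/m}$.

Perturb exactly those blocks for which $Z<0$. The grid $\gamma$ so obtained has $\int w'^2\le Ct^2/\eta^2$. By Lemma A.2,
$$\mathrm EP^*\ell_{\gamma^*}\le\mathrm EP^*\ell_\gamma\le P\ell_{\gamma^0}+Ct^2\Gamma-ct\Gamma+Ch^5,\qquad\mathrm EP\ell_{\gamma^*}\ge P\ell_{\gamma^0}-Ch^5 .$$
Since $h^5=o(\Gamma)$, a small enough $t$ gives (A.7).

We now divide this gain between the two stages of sampling. Put $M_0=0$ and
$$v_i=\mathrm E[P\ell_{\gamma^*}-\ell_{\gamma^*}(X_i)\mid M],\qquad0\le i\le n .$$
Then $v_i=0$ whenever $M_i=0$. Let $\gamma'$ be the grid obtained in place of $\gamma^*$ when $X_i$ and $X_j$ are exchanged. Adding the optimality inequalities of the two grids gives
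$$(M_i-M_j)\big\{\ell_{\gamma^*}(X_i)-\ell_{\gamma^*}(X_j)-\ell_{\gamma'}(X_i)+\ell_{\gamma'}(X_j)\big\}\le0 .$$
Taking expectations given $M$, we find that $(M_i-M_j)(v_i-v_j)\ge0$. The choice $j=0$ shows that $v_i\ge0$. Put
$$O^*=\frac1m\sum_iM_iv_i,\qquad O=\frac1n\sum_iv_i .$$
These are the conditional expectations, given $M$, of $(P-P^*)\ell_{\gamma^*}$ and $(P-P_n)\ell_{\gamma^*}$.

Let $n_+$ be the number of positive $M_i$. Chebyshev's sum inequality over these indices gives $O\le(n_+/n)O^*$. Since $\mathrm En_+\le(1-e^{-1}+o(1))n$, the bounded differences inequality shows that $\{n_+\le3n/4\}$ is overwhelming. Together with (A.7), this proves the first claim.

For the second claim, the Cauchy–Schwarz inequality gives
$$(\mathrm EO^*)^2\le\frac nm\,\mathrm EO\cdot\mathrm E\Big[\frac1m\sum_iM_i^2v_i\Big].$$
The last factor equals $-\mathrm E\nu\ell_{\gamma^*}$ for the noise with weights $M_i^2/m$. It is at most $C\Gamma$ by Lemma A.4(ii), and (A.7) concludes the proof. ∎

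### A.3 Proof of Theorem 3.2

Now let $d\le3$ and $mh^4\to0$. Put $\vartheta=\omega+(mh^4)^{1/12}$. Then $h\le\vartheta$, and $\eta\le\vartheta$ if $d=1$. Let $S_\delta$ be the set of points of $S$ at distance at least $3\delta$ from its boundary. We write $C_\delta$ for quantities of the form $C\delta^{-a}$ with a numerical exponent $a$. We take $\delta=\vartheta^{c_0}$, with $c_0>0$ so small that $C_\delta\vartheta^{1/4}\to0$ for the finitely many $C_\delta$ that occur.

Consider the minimal sums of squares
$$\Phi=mP^*\ell_{\gamma^*},\qquad\Phi^+=(m+1)P^+\ell_{\gamma^+}.$$
For a map $T:S\to S$, let $\Phi^+\circ T$ be the value of $\Phi^+$ when all of $X_0,\dots,X_n$ are moved by $T$ and $M$ is kept fixed.

**Lemma A.6.** *For each coordinate vector $\mathbf e$, there is a deterministic group $(T_\tau)_{\tau\in\mathbb R}$ of $P$-preserving bijections of $S$ such that, for $|\tau|\le h$:*

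*(i) $T_\tau x=x+\tau\mathbf e/f(x)+O(\tau^2)$ uniformly on $S_\delta$;*

*(ii) the variable $D=\Phi^+\circ T_\tau+\Phi^+\circ T_{-\tau}-2\Phi^+$ satisfies $\mathrm E|D|\le C_\delta h^2\sqrt m\,(mh^4)^{1/6}$.*

*Proof.* If $T_\tau$ preserves $P$, then $\mathrm ED=0$. So $\mathrm E|D|=2\,\mathrm E\max(D,0)$, and only an upper bound on $D$ is needed.

*The case $d\ge2$.* We may assume that $\mathbf e$ is the first coordinate vector. Let $\chi$ be a smooth cutoff, with derivatives up to order three bounded by $C_\delta$. We take it equal to $0$ within $\delta$ of the boundary and to $1$ beyond distance $2\delta$. Let $T_\tau$ be the flow of
$$v=f^{-1}\big(\partial_2(x_2\chi),-\partial_1(x_2\chi),0,\dots,0\big).$$
It preserves $P$ because $\mathrm{div}(fv)=0$, and (i) is clear. The fields $v$ and $(v\cdot\nabla)v$ are $C_\delta$-Lipschitz, and $C_\delta h\to0$. So the second derivative of $\tau\mapsto|T_\tau x-T_\tau a|^2$ is at most $C_\delta|x-a|^2$ for $|\tau|\le h$. Use $T_{\pm\tau}\gamma^+$ as grids for the moved data, and keep each observation assigned to the image of its grid point. This gives $D\le C_\delta h^2\Phi^+$. Hence
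$$\mathrm E|D|\le C_\delta mh^4=C_\delta h^2\sqrt m\,(mh^4)^{1/2}.$$

*The case $d=1$.* No nontrivial continuous flow preserves $P$, so we rotate a subinterval. By Lemma A.4(i) and averaging, there are deterministic $y_0\in[\delta,2\delta]$ and $y_1\in[1-2\delta,1-\delta]$ with
$$\mathrm E\int_{|x-y_j|\le5\eta}w_+'^2\le C_\delta/\eta,\qquad j=0,1.\tag{A.8}$$
Let $F$ be the distribution function of $X$. Let $T_\tau$ be the identity outside $[y_0,y_1)$. On this interval, let it add $\tau$ to $F(x)$, modulo $F(y_1)-F(y_0)$. These maps form a $P$-preserving group, and (i) holds.

The grid is moved by a continuous map instead. Let $\chi$ equal $0$ outside $[y_0,y_1]$ and $1$ on $[y_0+\eta,y_1-\eta]$, and be affine in between. Put
$$\varphi_\tau=F^{-1}(F+\tau\chi).$$
This is an increasing bijection of $[0,1]$ with derivative $1+O(h/\eta)$. Write $\gamma=\gamma^+$ and $\nu=P^+-P$, and set
$$\psi=\ell_{\varphi_\tau\gamma}\circ T_\tau+\ell_{\varphi_{-\tau}\gamma}\circ T_{-\tau}-2\ell_\gamma .$$
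Let $J$ be the set of points within $2\eta$ of $y_0$ or $y_1$. Then
$$D\le(m+1)P^+\psi=(m+1)\big\{P\psi+\nu(\psi\mathbb I_{J^c})+\nu(\psi\mathbb I_J)\big\}.$$

For the first term, the invariance of $P$ and a change of variables give
$$P(\ell_{\varphi_\tau\gamma}\circ T_\tau)=P\ell_{\varphi_\tau\gamma}\le\int_0^1\big(\varphi_\tau(x)-\varphi_\tau(\pi_\gamma x)\big)^2\big(f(x)+\tau\chi'(x)\big)dx,$$
with equality at $\tau=0$. The difference inside the square is $O(h)$. Its first two $\tau$-derivatives are $O(h/\eta)$ on $J$ and $O(h)$ elsewhere. The second $\tau$-derivative of the integral is therefore $O(h^2/\eta)$, and $P\psi\le Ch^4/\eta$.

For the second term, take $x\notin J$. If $x\notin[y_0,y_1]$, then $\psi(x)=0$. Otherwise $T_\tau=\varphi_\tau$ near $x$, and its derivative is $1+\tau(1/f)'(x)+O(h^2)$ within distance $O(h)$ of $x$. Thus
$$\ell_{\varphi_\tau\gamma}(T_\tau x)=\ell_\gamma(x)\big(1+2\tau(1/f)'(x)+O(h^2)\big).$$
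The linear terms cancel in $\psi$, so $|\nu(\psi\mathbb I_{J^c})|\le Ch^4$.

For the third term, we treat the three summands of $\psi$ separately. The first contributes $\nu_\tau(\ell_{\varphi_\tau\gamma}\mathbb I_{T_\tau J})$, where $\nu_\tau$ is the image of $\nu$ under $T_\tau$ and is again a noise. The set $T_\tau J$ consists of two intervals of length $\asymp\eta$, within $3\eta$ of $y_0$ and $y_1$. The grid $\varphi_\tau\gamma$ is admissible, and its $L_i$ differ from those of $\gamma$ by $O(h/\eta)$. By (A.3) and (A.8), its displacement satisfies $\mathrm E\int_{T_\tau J}w'^2\le C_\delta/\eta$. Lemma A.3(ii), with $R=\eta$, bounds the expected modulus of this contribution by $C_\delta h^2\sqrt{\eta/m}$. The other two summands correspond to $-\tau$ and $0$.

Since $h^4/\eta=h^2\sqrt{\eta/m}$, we conclude that $\mathrm E|D|\le C_\delta h^2\sqrt{m\eta}$, which is (ii). ∎

*Proof of Theorem 3.2.* Put
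$$g(x)=\mathrm E\ell_{\gamma^*}(x),\qquad\tilde g(x)=\mathrm E[\Phi^+-\Phi\mid X_0=x],\qquad\bar b(x)=\mathrm Eb(x).$$

*Step 1: $\tilde g$ is close to $g$.* By optimality,
$$\ell_{\gamma^+}(X_0)\le\Phi^+-\Phi\le\ell_{\gamma^*}(X_0).$$
Hence $0\le\tilde g\le g\le Ch^2$. Let $\mathcal I=\{0\}\cup\{i\ge1:M_i=1\}$, and let $P_{\mathcal I}$ be the empirical measure of $(X_i)_{i\in\mathcal I}$. We have $\mathrm E|\mathcal I|\ge m/e$. By the bounded differences and Bernstein inequalities, it is overwhelming that $|\mathcal I|\ge m/4$ and that $P_{\mathcal I}$ is regular. Given $M$, both $\gamma^+$ and $\Phi^+$ are symmetric in $(X_i)_{i\in\mathcal I}$. So $\mathrm E\ell_{\gamma^+}(X_0)=\mathrm EP_{\mathcal I}\ell_{\gamma^+}$, and Lemma A.1(ii) gives
$$P(g-\tilde g)\le\mathrm EP\ell_{\gamma^*}-\mathrm EP_{\mathcal I}\ell_{\gamma^+}\le C\omega h^2.\tag{A.9}$$

*Step 2: $g$ is almost invariant.* Take $T_\tau$ and $D$ from Lemma A.6, and write $\Delta\psi=\psi\circ T_\tau+\psi\circ T_{-\tau}-2\psi$. Since $T_\tau$ preserves the law of the other observations, $\mathrm E[D\mid X_0]=\Delta\tilde g(X_0)$. With $U=(P_{\mathcal I}-P)g$, the symmetry noted above gives
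$$P(g\,\Delta\tilde g)=\mathrm E[DU].$$

We have $\mathrm EU^4\le Ch^8/m^2$. Replacing one observation increases $\Phi^+$ by at most its multiplicity times $\sup_S\ell_{\gamma^+}$. The Efron–Stein inequality therefore gives $\mathrm E\,\mathrm{Var}(\Phi^+\mid M)\le Cmh^4$. Given $M$, the variables $\Phi^+$ and $\Phi^+\circ T_{\pm\tau}$ have the same law, so $\mathrm ED^2\le Cmh^4$. By Hölder's inequality and Lemma A.6(ii),
$$|\mathrm E[DU]|\le(\mathrm E|D|)^{1/2}(\mathrm ED^2)^{1/4}(\mathrm EU^4)^{1/4}\le C_\delta h^4(mh^4)^{1/12}.$$
Together with (A.9) and the group property, this yields
$$\|g\circ T_{\pm\tau}-g\|^2=-P(g\,\Delta g)\le C_\delta h^4\vartheta.\tag{A.10}$$

*Step 3: $\bar b$ is small.* For $x,y\in S$,
$$g(y)\le\mathrm E|y-\pi^*(x)|^2=g(x)-2\langle y-x,\bar b(x)\rangle+|y-x|^2 .$$
Taking $y=T_{\pm\tau}x$, we obtain on $S_\delta$
$$|\tau|\,|\langle\mathbf e,\bar b\rangle|\le C\big(|g\circ T_\tau-g|+|g\circ T_{-\tau}-g|+\tau^2\big).$$
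Choose $\tau=h\vartheta^{1/4}$, use (A.10), and sum over the coordinate vectors. On $S\setminus S_\delta$, which has probability $O(\delta)$, use $|\bar b|\le Ch$. The result is
$$\|\bar b\|^2\le C_\delta h^2\vartheta^{1/2}+C\delta h^2\le Ch^2\vartheta^c.\tag{A.11}$$

*Step 4: the fluctuation of $b$.* Fix $x$. For a given value of $M$, let
$$\pi^*(x)-x=\sum_{\mathcal A\subset\{1,\dots,n\}}H_{M,\mathcal A}$$
be the Hoeffding decomposition in $X_1,\dots,X_n$. The component $H_{M,\mathcal A}$ vanishes unless $M_i>0$ for all $i\in\mathcal A$. For $\mathcal A\ne\emptyset$, this event has probability at most $p_0=1-(1-1/n)^m$. The components of $b(x)$ are the $\mathrm E^*H_{M,\mathcal A}$. By orthogonality and the Cauchy–Schwarz inequality,
$$\mathrm E|b(x)-\bar b(x)|^2=\sum_{\mathcal A\ne\emptyset}\mathrm E|\mathrm E^*H_{M,\mathcal A}|^2\le p_0\sum_{\mathcal A}\mathrm E|H_{M,\mathcal A}|^2=p_0\,g(x).$$
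Integrate in $x$ and add (A.11). The theorem follows, because $Pg=e_N^2(1+O(\omega))$ and $p_0=1-e^{-m/n}+O(1/n)$. ∎

### A.4 Proof of Theorem 3.1

(i) Suppose that $mh^4\to\infty$. By Lemma A.4(i), $[\![w_*']\!]\to0$. By Lemma A.2, the displacement of $\tilde\gamma$ satisfies $\int w'^2\le Ch$. For every admissible grid, $\max_i|a_i-a_i^0|\le Ch(\int w'^2)^{1/2}$. Hence $t=N\max_i|a_i^*-\tilde a_i|$ tends to zero in mean. Outside a set of length at most $t$, the projections $\pi^*$ and $\tilde\pi$ select points with the same index. They differ by at most $Ch$ everywhere. Thus $\mathrm E\|\pi^*-\tilde\pi\|^2\le Ch^2\,\mathrm Et=o(h^2)$, and $\kappa\to1$ by Jensen's inequality.

Conversely, suppose that $\kappa\to1$ along a subsequence on which $mh^4=O(1)$. By (2.1), $N[\![\pi^*-\pi^{**}]\!]\to0$. Since $\phi(\pi_\gamma(x))\in\frac12+\mathbb Z$, equation (A.4) gives
$$[\![z_k(w_*)-z_k(w_{**})]\!]\le C|k|\big(N[\![\pi^*-\pi^{**}]\!]+h/\eta\big)\to0 .$$
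The two resamples are conditionally independent and identically distributed. By Lemma A.4(iii),
$$\mathrm E(P_n-P^*)\ell_{\gamma^*}=\mathrm E(P^*-P)(\ell_{\gamma^{**}}-\ell_{\gamma^*})=o(\Gamma).$$
This contradicts Lemma A.5.

(ii) Sufficiency follows from Theorem 3.2. Suppose now that $\kappa\to0$, and put $\bar s=\mathrm E^*s(N\Lambda+w_*)$. By (A.4) and the description of $\mathcal N$,
$$[\![\bar s]\!]\le C\big(N[\![b]\!]+h/\eta+h^{1/2}\big)\to0 .$$
Let $H$ be one of the $N$ intervals on which $\lfloor N\Lambda\rfloor$ is constant. For $x\in H$ and $k\ne0$,
$$\int_Hs(N\Lambda+w)\,z_{-k}(N\Lambda)\,N\Lambda'=\frac{\mathrm i}{2\pi k}\,z_k(w(x))+O\Big(\int_H|w'|\Big).$$
Indeed, there is equality without remainder when $w$ is constant. Changing $w$ by at most $t$ changes $s(N\Lambda+w)$ by at most $t$, except on a set whose image under $N\Lambda$ has length at most $2t$.

Apply $\mathrm E^*$, square, and integrate in $x$. For $G_k=\mathrm E^*z_k(w_*)$, this gives
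$$[\![G_k]\!]\le C|k|\big([\![\bar s]\!]+h[\![w_*']\!]\big)\to0 .$$
Since $G_1(0)=1$,
$$1\le[\![G_1]\!]^2+2[\![G_1]\!]\,[\![G_1']\!]=o(1/\eta).$$
Therefore $\eta\to0$, that is, $m/N^4\to0$. Lemmas A.5 and A.4(iii) now give
$$c\,\frac mn\,\Gamma\le\mathrm E(P-P_n)\ell_{\gamma^*}=\mathrm E(P-P_n)\big(\mathrm E^*\ell_{\gamma^*}-h^2\beta/12\big)=o(\Gamma).$$
Hence $m/n\to0$. ∎

## B Proofs of Section 4

*Proof of Theorem 4.1.* Let $\varepsilon_\alpha$ be the $\alpha$-quantile of $\varepsilon$, so that $q=\mu+\sigma\varepsilon_\alpha$ is $C^2$. Put $\alpha_0=\min(\alpha,1-\alpha)$. We argue conditionally on $M$ and the covariates. The square of a sample $\alpha$-quantile is at most $1/\alpha_0$ times the mean square of the sample. So the conditional second moment of $\hat q^*(x)$ is bounded, and we may assume that $P_n$ and $P^*$ are regular.

Let $a=\pi^*(x)$. For $z\in V_a$ and $|y-q(a)|\le Ch$,
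$$\Pr[Y\le y\mid X=z]=\alpha+\frac{f^\varepsilon(\varepsilon_\alpha)}{\sigma(a)}\big(y-q(a)-\langle\nabla q(a),z-a\rangle\big)+O(h^2).$$
Let $\bar F$ be the average of these conditional distribution functions over the $k\asymp n/N$ covariates in $V_a$. Its $\alpha$-quantile $y_a$ lies between the extreme values of $q$ on $V_a$. By Lemma A.1(ii),
$$y_a=q(a)+O(\omega h+h^2).\tag{B.1}$$

Fix a large $u_0$. For $0<u\le u_0$, we have $|\bar F(y_a\pm u)-\alpha|\ge cu$. By Hoeffding's inequality, the event $|\hat q^*(x)-y_a|>u$ has probability at most $2\exp(-cku^2)$. For $u>u_0$, this event requires at least $\alpha_0k$ responses at distance more than $u$ from $y_a$. Its probability is then at most $2^k(C/u^2)^{\alpha_0k}\le u^{-\alpha_0k}$. So the conditional second moment of $\hat q^*(x)-y_a$ is $O(1/k)$.

Expanding $q(a)$ around $x$, we obtain, uniformly in $x$,
$$\mathrm E\big|\hat q^*(x)-q(x)-\langle\nabla q(x),\pi^*(x)-x\rangle\big|^2=O\big(\omega^2h^2+h^4+N/n\big).\tag{B.2}$$
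The theorem follows from Jensen's inequality. ∎

*Proof of Corollary 4.2.* (i) The argument for (B.1), applied to $P$ and $\tilde\gamma$, gives $\tilde q^N(x)=q(x)+q'(x)(\tilde\pi(x)-x)+o(h)$ uniformly in $x$. Also $N/n\le N/m=o(h^2)$. The claim follows from Theorems 3.1(i) and 4.1.

(ii) The upper bound follows from Theorem 4.1 and $\kappa=O(1)$. Theorem 3.1(ii), applied along subsequences, gives $\liminf\kappa>0$. Hence $\mathrm{MISE}^{1/2}\ge ch-C\sqrt{N/n}$. It remains to show that $\mathrm{MISE}\ge cN/n$.

Condition on covariates for which $P_n$ is regular and the conditional probability $p$ that $P^*$ is regular is at least $1/2$. This is an overwhelming event. Put
$$\bar q^\circ(x)=\mathrm E^*\big[\hat q^*(x)\,\mathbb I_{[P^*\text{ is regular}]}\big].$$
This statistic depends only on the $O(n/N)$ responses with $|X_i-x|\le2Kh$. It increases by $pt$ when all of them increase by $t$. The Fisher information for this common shift is $O(n/N)$. By the Cramér–Rao inequality, the conditional variance of $\bar q^\circ(x)$ is at least $cN/n$. Since $m=n$, we have $\mathrm E\|\bar q-\bar q^\circ\|^2=O(n^{-2})$, and the claim follows.

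(iii) For these choices, $\omega$, $m/N^{4/d}$ and $m/n$ are bounded by negative powers of $N$, with exponents that do not depend on $c$. Theorems 3.2 and 4.1 give
$$\mathrm{MISE}=O\big(N^{-2/d-c_1}+N/n\big)$$
for some $c_1>0$ depending only on $d$. For small enough $c$, both terms are $O(n^{-2/(d+2)-c})$. ∎
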